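# A short proof of the Owen–Zhou bound for mixture importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen and Zhou studied importance sampling from a finite mixture whose components also serve as control variates. When the mixture is positive wherever the integrand is nonzero, their estimator is unbiased for all fixed coefficients. With optimal coefficients, its variance is at most that of any one component divided by that component's weight. We prove this bound in one line, by giving the chosen component the true integral as its coefficient and giving the others zero. This removes the cancellation that takes up most of the earlier proofs. With one use of the Cauchy–Schwarz inequality, the argument also bounds the optimal variance by the weighted harmonic mean of the component variances. An example shows that this second bound is sharp.

KEY WORDS: control variates, harmonic mean, mixture sampling, Monte Carlo, regret bound

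## 1 Introduction

The quantity to be estimated is

$$I=\int_{\mathcal D} f(x)q(x)\,dx, \tag{1}$$

for a probability density $q$ on $\mathcal D\subseteq\mathbb R^d$ and a real function $f$ with $fq$ integrable. Often several importance sampling densities are available, and it is not known which of them suits $f$. The main theorem of Owen & Zhou (2000), their Theorem 2, limits the cost of not knowing. One samples from a mixture of the candidates and uses each as a control variate. With optimal coefficients, the variance is no greater than any one candidate would deliver from its own share of the sample.

This note gives a simpler proof of that theorem. The observation behind it is that coefficients summing to $I$ leave a constant term in the estimator equal to its mean. The error is then a single fraction, and the bound follows from comparing two denominators. The integrand may change sign, the components may have different supports, and their variances may be infinite. Like the original theorem, our results concern fixed or optimal coefficients, and not coefficients estimated from the sample.

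### 1.1 Outline

Section 2 fixes notation. Section 3 states and proves the Owen–Zhou theorem, as Theorem 1, and compares the proof with the earlier ones. Those two sections contain the whole simplification. Section 4 extends the argument to the harmonic mean bound, and Section 5 gives an example attaining it.

### 1.2 Background

Hesterberg (1995) combined defensive mixtures with a control variate and bounded the variance relative to sampling from $q$. Owen & Zhou (2000) obtained the bound for general mixtures. He & Owen (2014, Section 7.1) proved it again in other notation, with the same trial coefficients. These are the simplest proofs known to us. We keep their plan of testing one coefficient vector, and their final comparison of the mixture with one of its terms. Our contribution is to remove the calculation between those two steps.

The closest statement to the one we use is Theorem 2.1 of Demange-Chryst, Bachoc & Morio (2022). It gives the bound with one component as the only control variate, at its optimal coefficient, and refers to the two papers above for proof. Their Proposition 3.1 uses the coefficient $I$ in the zero variance case, where the control density is exactly $fq/I$. We have not seen the general bound proved with this coefficient, although so short an argument may have been noticed before.

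The Cauchy–Schwarz step in Section 4 is the inequality underlying the balance heuristic of Veach & Guibas (1995). Kondapaneni et al. (2019) identify optimally weighted multiple importance sampling with a control variate estimator. Constant weights are among those they allow, so for stratified samples the harmonic mean bound is implicit in their work. We include it to show what the simpler argument yields, and claim no priority for it.

## 2 Importance sampling

All integrals are over $\mathcal D$, and pointwise conditions need only hold almost everywhere. We set $0/0=0$, and $a/0=\infty$ and $a/\infty=0$ for $0<a<\infty$. For discrete distributions, read the integrals as sums.

Say that a density $p$ *covers* $fq$ if $p>0$ wherever $fq\ne0$. In that case $fq/p$ has mean $I$ under $p$, and variance

$$\sigma_p^2=\int\Bigl(\frac{fq}{p}-I\Bigr)^2p\,dx=\int\frac{(fq-Ip)^2}{p}\,dx. \tag{2}$$

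The second form comes from writing $fq/p-I$ over a common denominator. A density that does not cover $fq$ is not a valid importance sampler on its own. The last integral in (2) is then infinite, and we put $\sigma_p^2=\infty$.

## 3 Mixture sampling

Let $p_1,\dots,p_m$ be probability densities, and let $p_\alpha=\sum_k\alpha_kp_k$ for positive weights $\alpha_k$ summing to one. For $\beta\in\mathbb R^m$, define

$$Y_\beta=\frac{fq-\sum_k\beta_kp_k}{p_\alpha}+\sum_k\beta_k \tag{3}$$

on the set where $p_\alpha>0$. The estimator is $\tilde I_{\alpha,\beta}=n^{-1}\sum_{i=1}^nY_\beta(X_i)$, with $X_i$ drawn independently from $p_\alpha$. Its variance is $\sigma^2_{p_\alpha,\beta}/n$, where $\sigma^2_{p_\alpha,\beta}$ is the variance of $Y_\beta$ under $p_\alpha$.

**Theorem 1 (Owen & Zhou).** *Suppose that $p_\alpha$ covers $fq$. Then $E(\tilde I_{\alpha,\beta})=I$ for every $\beta\in\mathbb R^m$, and every minimizer $\beta^*$ of $\sigma^2_{p_\alpha,\beta}$ satisfies*

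$$\sigma^2_{p_\alpha,\beta^*}\le\min_{1\le j\le m}\frac{\sigma^2_{p_j}}{\alpha_j}. \tag{4}$$

**Proof:** The numerator in (3) is integrable and vanishes wherever $p_\alpha$ does, so $E(\tilde I_{\alpha,\beta})=\int(fq-\sum_k\beta_kp_k)\,dx+\sum_k\beta_k=I$.

Given $j$, take $\beta_j=I$ and all other $\beta_k=0$. Then (3) reads $Y_\beta-I=(fq-Ip_j)/p_\alpha$. Since $p_\alpha\ge\alpha_jp_j$,

$$\sigma^2_{p_\alpha,\beta^*}\le\sigma^2_{p_\alpha,\beta}=\int\frac{(fq-Ip_j)^2}{p_\alpha}\,dx\le\int\frac{(fq-Ip_j)^2}{\alpha_jp_j}\,dx=\frac{\sigma^2_{p_j}}{\alpha_j}.\qquad\square$$

### 3.1 Interpretation of the proof

To compare with $p_j$, Owen & Zhou (2000) and He & Owen (2014) give $p_j$ the coefficient zero and give every other $p_k$ the coefficient $-I\alpha_k/\alpha_j$. They insert these values in the general variance formula and then simplify. In the original proof this means splitting $fq$ into $Ip_j$ and a residual, collapsing two sums by

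$$\sum_{k\ne j}\alpha_kp_k=p_\alpha-\alpha_jp_j,\qquad\sum_{k\ne j}\alpha_k=1-\alpha_j,$$

and cancelling the terms in $Ip_j$ and $I/\alpha_j$. What remains is the first integral in the displayed chain of our proof.

Our proof begins at that integral and needs none of these steps. The other components enter the bound only through $p_\alpha\ge\alpha_jp_j$. The same line therefore applies to any sampling density that dominates $\alpha_jp_j$, with $p_j$ as the only control variate.

The two trial vectors are related. Owen and Zhou point out that adding a multiple of $\alpha$ to $\beta$ does not alter the estimator, and our vector is theirs plus $(I/\alpha_j)\alpha$. Both proofs thus test the same estimator. The gain comes from representing it with $\sum_k\beta_k=I$ instead of $\beta_j=0$. For every vector with that sum, (3) gives directly

$$\sigma^2_{p_\alpha,\beta}=\int\frac{(fq-\sum_k\beta_kp_k)^2}{p_\alpha}\,dx. \tag{5}$$

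### 3.2 The support condition

The March 1999 text of the theorem asks that some $p_j$ be positive wherever $fq>0$. For $f\ge0$ this is our hypothesis. For signed $f$ it must be read as $fq\neq0$, as in Section 2.1 of that paper, because unbiasedness can otherwise fail. For example, take $q=1$ and $f=-1$ on $(0,1)$, with a single component uniform on $(0,1/2)$. The estimate is always $-1/2$, while $I=-1$.

This reading takes nothing from inequality (4). If $p_\alpha$ does not cover $fq$, then no $p_j$ does, and the right side of (4) is infinite.

## 4 Pooling the components

The proof of Theorem 1 assigns all of $I$ to one coefficient. Sharing it among several gives a bound to which every component of finite variance contributes.

**Theorem 2.** *Suppose that $p_\alpha$ covers $fq$. Then every minimizer $\beta^*$ of $\sigma^2_{p_\alpha,\beta}$ satisfies*

$$\sigma^2_{p_\alpha,\beta^*}\le\Bigl(\sum_{j=1}^m\frac{\alpha_j}{\sigma^2_{p_j}}\Bigr)^{-1}. \tag{6}$$

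**Proof:** Let $H=\sum_j\alpha_j/\sigma^2_{p_j}$. If $H=0$ there is nothing to prove. If $H=\infty$, then some $\sigma^2_{p_j}=0$ and Theorem 1 applies.

Otherwise put $\lambda_j=\alpha_j/(H\sigma^2_{p_j})$, $\beta_j=I\lambda_j$ and $r_j=fq-Ip_j$. Let $S$ be the set of $j$ with $\sigma^2_{p_j}<\infty$. The $\lambda_j$ vanish outside $S$ and sum to one. Hence $\sum_j\beta_j=I$ and $fq-\sum_j\beta_jp_j=\sum_{j\in S}\lambda_jr_j$.

For $j\in S$, the function $r_j$ vanishes almost everywhere on $\{p_j=0\}$. The Cauchy–Schwarz inequality therefore gives, almost everywhere,

$$\Bigl(\sum_{j\in S}\lambda_jr_j\Bigr)^2\le\Bigl(\sum_{j\in S}\alpha_jp_j\Bigr)\sum_{j\in S}\frac{\lambda_j^2r_j^2}{\alpha_jp_j}\le p_\alpha\sum_{j\in S}\frac{\lambda_j^2r_j^2}{\alpha_jp_j}.$$

Divide by $p_\alpha$ and integrate. By (5) and (2),

$$\sigma^2_{p_\alpha,\beta^*}\le\sigma^2_{p_\alpha,\beta}\le\sum_{j\in S}\frac{\lambda_j^2\sigma^2_{p_j}}{\alpha_j}=\sum_{j\in S}\frac{\lambda_j}{H}=\frac1H.\qquad\square$$

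Keeping only the largest term of the sum in (6) recovers (4). The two bounds can differ by a factor of $m$. With equal weights and a common component variance $\sigma^2$, inequality (4) gives $m\sigma^2$ and (6) gives $\sigma^2$.

## 5 Example

Equality can hold in (6) for any weights and any positive component variances, not all infinite. A smaller bound would therefore need more information than these numbers provide.

**Example 1.** *Fix the weights $\alpha_j$ and values $v_1,\dots,v_m\in(0,\infty]$ with $c=\min_jv_j<\infty$. Let $q$ be uniform on $\mathcal D=(0,2)$, and define $f$ and $p_j$ by*

$$fq=\begin{cases}\sqrt c,&0<x<1/2,\\-\sqrt c,&1/2\le x<1,\\0,&1\le x<2,\end{cases}\qquad p_j=\begin{cases}c/v_j,&0<x<1,\\1-c/v_j,&1\le x<2.\end{cases}$$

Here $I=0$, and (2) gives $\sigma^2_{p_j}=v_j$. On $(0,1)$ we have $p_\alpha=cH>0$, where $H=\sum_j\alpha_j/v_j$, so $p_\alpha$ covers $fq$.

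Write $Y_\beta=fq/p_\alpha+u$, with $u=\sum_k\beta_k(1-p_k/p_\alpha)$. Because $u$ is constant on $(0,1)$, the cross term $\int fq\,u\,dx$ is zero. It follows that

$$\sigma^2_{p_\alpha,\beta}=\frac1H+\int u^2p_\alpha\,dx.$$

The minimum is $1/H$, reached at $\beta=0$, so (6) is an equality. When exactly one $v_j$ is finite, (4) is an equality too.
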